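\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Lp}{\mathbb L^p}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Extended Mean Field Games with Singular Controls:\\
Unlimited Fuel, Additive Common Noise and the $N$-Player Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
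\maketitle

\begin{abstract}
We prove the existence of relaxed equilibria for mean field games with singular controls, interaction through states and controls, constant impact matrices and additive noise. The common noise may have any law with a finite $p$-th moment, and in its presence equilibria are weak. With finite fuel we need a Lipschitz drift and continuous costs of growth $p$. With unlimited fuel we add a deterministic coercivity condition on the leading part of the data, which allows the mean control to enter at the same order as the player's own. For Fu's game with asymptotically linear resilience and asymptotically convex, separable power costs, the condition holds if $\eta(\eta+\kappa)>0$, where $\eta$ is the own impact and $\kappa$ the mean field impact. This threshold is sharp. Under the assumptions of either existence theorem, the equilibria are exactly the limits of approximate open-loop Nash equilibria of the $N$-player games, correlation devices being allowed.
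\end{abstract}

\section{Introduction}

Mean field games (MFGs), which go back to \cite{HMC,LL}, describe symmetric games with many small players. If players can move their states instantaneously, their strategies are singular controls. General existence theorems for such games are due to Fu and Horst \cite{FH} for interaction through the states, and to Fu \cite{Fu} for interaction through states and controls. Both use the relaxed solutions of Lacker \cite{L15}. Denkert and Horst \cite{DH} allow the impact and the cost of a jump to depend on the state. These three papers have no common noise. With common noise, equilibria are known under submodularity or other special structure \cite{DFFN,HTZ}, and for games of timing \cite{CDL17}. Particular models are solved in \cite{ACF,CDGL,GX}, among others. We study the extended MFG
\begin{equation}\label{mfg}
\left\{\begin{aligned}
1.\ &\text{Given }(\nu,\bar Z),\text{ minimize }\E\Big[\int_0^Tf(t,X_t,\nu_t,u_t)\,dt+g(X_T,\nu_T)\Big]\text{ over }(u,Z),\text{ where}\\
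&X_t=\xi+\int_0^tb(r,X_r,\nu_r,u_r)\,dr+\Gamma Z_t+K\bar Z_t+\int_0^t\sigma(r)\,dW_r+\int_0^tl(r,u_r)\,d\Pi_r+S_t.\\
2.\ &\text{Find a fixed point: }\nu_t=\mathcal L(X_t\,|\,\mathcal G),\quad\bar Z_t=\E[Z_t\,|\,\mathcal G].
\end{aligned}\right.
\end{equation}
Here $X$ takes values in $\R^D$ and the regular control $u$ in a compact set $U$. The singular control $Z$ is non-decreasing, with $k$ components bounded by the fuel $m\in(0,\infty]$. The matrices $\Gamma$ and $K$ are constant. The initial state $\xi$, the Brownian motion $W$ and the Poisson process $\Pi$ of intensity $\lambda_t$ are independent and idiosyncratic. The process $S$ is a common noise, and $\mathcal G$ is the common information. Since $Z$ can be made part of $X$, the coefficients may depend on its law.

When $m=\infty$, the main problem is to bound the controls. In \cite{DH} the bound comes from a terminal penalty $|Z_T|^q$ with $q>2$, all other costs being at most quadratic. A similar gap between exponents is used in \cite{FH,L15}. Liquidation models have no such gap, because the player's orders and the mean order enter the cost with the same power. We call this \emph{critical growth}. Theorem 3.5 of \cite{Fu} is aimed at this case, but no data satisfy its hypothesis as printed; see Section \ref{sec:mot}. We prove the following.
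\begin{itemize}
\item Equilibria exist for $m=\infty$ at critical growth, if the data have a leading part whose noise-free game satisfies a coercivity condition (Theorem \ref{thm:general}). The interaction need not be small or monotone.
\item For the game of \cite{Fu} with a linear, convex and separable leading part, the condition holds if $\eta^{(i)}(\eta^{(i)}+\kappa^{(i)})>0$ for $i=1,2$. For all other values of these parameters existence can fail (Theorem \ref{thm:threshold}). The liquidation game of \cite{Fu} is covered.
\item The finite fuel theorem \cite[Theorem 3.4]{Fu} holds without its sign condition $\kappa^{(i)}\eta^{(i)}\ge0$ and for fully coupled drifts (Theorem \ref{thm:finite}). Both existence theorems allow an additive common noise, which may jump and need not be a semimartingale. Equilibria are then weak in the sense of \cite{CDL16}.
\item Under the assumptions of either existence theorem, the equilibria are exactly the limits of approximate open-loop Nash equilibria, on filtrations that may carry extra randomness (Theorem \ref{thm:limit}). Such a characterization is listed as open in \cite[Remark 3.6(4)]{Fu}. It is known for regular controls \cite{L16} and for stopping times \cite{CDL17}. For singular controls, \cite{CDGL,CGL} construct approximate Nash equilibria in particular classes of models.
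\end{itemize}
We do not treat state-dependent volatility or impact, so our theorems do not contain those of \cite{DH,FH}.

The key step is the choice of a test deviation. The usual comparison with $Z\equiv0$ loses too much when the mean control is of leading order. Instead, the player follows the equilibrium until the population has used a given amount of fuel, and from then on copies a fraction of the mean control. This gives an inequality on level sets of the type found in Gehring's lemma \cite{Ge}, and hence uniform integrability at the critical exponent. For quadratic costs our condition is one of strict copositivity, as in complementarity theory \cite{Ka}. We take the discretization of the common noise from \cite{CDL16}, the plan of the limit theorem from \cite{L16}, and the pathwise treatment of additive noise from \cite{Ta}. Paths are regarded as elements of an $L^p$ space, so simultaneous jumps in opposite directions cause no difficulty.

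Section \ref{sec:mot} recalls the motivating game, and Section \ref{sec:setup} states the results. Sections \ref{sec:finite} and \ref{sec:general} treat finite and unlimited fuel. Section \ref{sec:N} treats the $N$-player games.

\section{Motivation}\label{sec:mot}

\subsection{The Game of Fu}
In \cite{Fu} there are two $\R^d$-valued singular controls and three $\R^d$-valued states:
\begin{equation}\label{fu}
\begin{aligned}
dX^{(i)}_t&=b^{(i)}\,dt+\eta^{(i)}dZ^{(i)}_t+\kappa^{(i)}d\bar Z^{(i)}_t+\sigma^{(i)}(t)\,dW^{(i)}_t,\qquad i=1,2,\\
dX^{(3)}_t&=b^{(3)}\,dt+\alpha^{(1)}dZ^{(1)}_t-\alpha^{(2)}dZ^{(2)}_t+l(t,u_t)\,d\Pi_t .
\end{aligned}
\end{equation}
We have moved the compensator of the Poisson integral into $b^{(3)}$. The player pays a running cost $f_0$, a terminal cost $g_0$, and the integrals of $h(X^{(i)})=(h_j(X^{(i)}_j))_{j\le d}$ against $\eta^{(i)}Z^{(i)}+\kappa^{(i)}\bar Z^{(i)}$, with jumps interpolated linearly. By It\^o's formula \cite[Lemma B.1]{Fu}, this is, up to a constant, the cost in \eqref{mfg} with $X=(X^{(1)},X^{(2)},X^{(3)},Z^{(1)},Z^{(2)})$ and
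\begin{equation}\label{fucost}
f=f_0-\sum_{i=1}^2\Big(h(x^{(i)})\cdot b^{(i)}+\frac12\sum_{j=1}^d(\sigma^{(i)}\sigma^{(i)\top})_{jj}h_j'(x^{(i)}_j)\Big),\qquad
g=g_0+\sum_{i=1}^2\sum_{j=1}^d\int_0^{x^{(i)}_j}h_j(y)\,dy .
\end{equation}
When a common noise is added to \eqref{fu}, we take \eqref{fucost} as the definition of the cost.

For $m=\infty$, \cite[Theorem 3.5]{Fu} assumes upper and lower bounds with one and the same constant $C_4$, so that the leading terms cancel in a comparison with $Z\equiv0$. One of these bounds is
\[
-h(x)\cdot b^{(i)}(t,x,\nu)\ge C_4\big(|x|^p+\cW_p^p(\nu,\delta_0)-1\big),\qquad p\ge2 .
\]
At $x=0$ it contradicts the assumed linear growth of $b^{(i)}$ in $\cW_p(\nu,\delta_0)$. A different hypothesis is therefore needed. A strongly convex terminal cost is not enough, even if $\kappa^{(i)}\eta^{(i)}>0$; see Remark \ref{rem:counter}.

\subsection{Optimal Portfolio Liquidation}\label{sec:liq}
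In the liquidation game of \cite[Section 2.1]{Fu}, $Z^{(1)}$ and $Z^{(2)}$ are cumulative buy and sell orders, $X^{(1)}$ and $X^{(2)}$ are the spreads, and $X^{(3)}$ is the inventory. The control $u\in U\subset\R$ is an order in a dark pool. The data are $d=1$, $p=2$, $h(y)=y$, $\eta^{(i)}>0$, $\alpha^{(i)}=1$, $b^{(i)}=-\rho^{(i)}x^{(i)}$ for $i=1,2$, $b^{(3)}=0$, $l(t,u)=u$, and
\[
f_0=\sum_{i=1}^2(x^{(i)}-\varsigma^{(i)}_t)^2+\gamma^0_t(x^{(3)})^2+\gamma^1_tu,\qquad g_0=\varrho\,(x^{(3)})^2 .
\]
The coefficients are bounded, $\rho^{(i)},\gamma^0,\varrho\ge0$, and the $\varsigma^{(i)}$ are deterministic price signals. The traded volume has no natural bound, and the leading terms are all quadratic. We show that an equilibrium exists whenever $\kappa^{(i)}>-\eta^{(i)}$ for $i=1,2$.

\section{Extended MFGs with Singular Controls}\label{sec:setup}

\textbf{Space and Filtration.} Fix $p\ge1$. Euclidean spaces carry the maximum norm $|\cdot|$. We write $\cW_p$ for the Wasserstein distance and $|\nu|_p=\cW_p(\nu,\delta_0)$. Let $\ell=dt+\delta_T$ on $[0,T]$, and let $\Lp=L^p(\ell)$ with norm $\|\cdot\|$. Let $\cZ^m\subset\Lp$ be the set of right-continuous, componentwise non-decreasing $z:[0,T]\to\R^k_+$ with $|z_T|\le m$, where $z_{0-}=0$. Put $\cZ=\cZ^\infty$. By Helly's theorem, $\cZ^m$ is compact for $m<\infty$. Let $\mathcal U$ be the compact space of measures on $[0,T]\times U$ with first marginal $dt$.

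A \emph{noise} is a point $\omega=(L,(\tau_j,l_j)_{j\le\mathsf n})$ of the Polish space
\[
C([0,T];\R^D)\times\bigsqcup_{\mathsf n\ge0}\big([0,T]\times C(U;\R^D)\big)^{\mathsf n}.
\]
Let $\Q$ be its law when $L=\xi+\int_0^\cdot\sigma\,dW$, the $\tau_j$ are the successive jump times of $\Pi$, and $l_j=l(\tau_j,\cdot)$. An \emph{action} is a tuple $a=(\omega,(u_j)_{j\le\mathsf n},q,z)$ with marks $u_j\in U$, $q\in\mathcal U$ and $z\in\cZ$. A strict control $(u,Z)$ gives the action with $u_j=u_{\tau_j}$, $q=\delta_{u_t}(du)dt$ and $z=Z$. Actions form a Polish space $\Omega$. Put
\[
|\omega|=\sup_t|L_t|+\sum_j\big(1+\sup_u|l_j(u)|\big),\qquad|a|=|\omega|+|z_T| .
\]

For $t\in(0,T]$, the symbol $|_t$ denotes the past strictly before $t$. For $x\in\Lp$ we put $x|_t=x1_{[0,t)}$. The noise $\omega|_t$ is obtained by stopping $L$ at $t$ and deleting the jumps with $\tau_j\ge t$. The past $a|_t$ consists of $\omega|_t$, the remaining marks, $1_{[0,t)}q$ and $z|_t$. For a law $\mu$ on $\Omega$, $\mu|_t$ is the law of $a|_t$. The map $a\mapsto a|_t$ is continuous wherever no $\tau_j$ equals $t$. Hence $\mu\mapsto\mu|_t$ is weakly continuous at every $\mu$ with noise marginal $\Q$.

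\medskip\noindent\textbf{Metric.} Let $\cP_p(\Omega)$ be the set of laws with $|\mu|_p^p:=\int|a|^pd\mu<\infty$. Let $\dist(\mu,\mu')$ be the sum of the bounded Lipschitz distance and $\big||\mu|_p^p-|\mu'|_p^p\big|$. The resulting topology is Polish. We write $\mu^Z$ for the law of $z$ under $\mu$. For laws on $\Omega$ or on $\cZ$, put
\[
\bar\mu_t=\int z_t\,d\mu,\qquad V(\mu)=\Big(\int|z_T|^p\,d\mu\Big)^{1/p}.
\]

\noindent\textbf{Convention.} The constants $c,C>0$ may change from line to line, and $C_\eps$ may also depend on $\eps$.

\medskip
The following assumptions are in force throughout.
\begin{itemize}
\item[$\cA_1$.] $U$ is a compact metric space. The functions $\sigma$, $\lambda\ge0$ and $l$ are bounded and Borel, and $l$ is continuous in $u$. The common noise $S$ is a random element of $\Lp$, and $\E[|\xi|^p+\|S\|^p]<\infty$.
\item[$\cA_2$.] $b$ is Borel, continuous in $u$, and Lipschitz in $(x,\nu)\in\R^D\times\cP_p(\R^D)$ uniformly in $(t,u)$. Moreover, $b(t,0,\delta_0,u)$ is bounded.
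\item[$\cA_3$.] $f$ is Borel and continuous in $(x,\nu,u)$, $g$ is continuous, and $|f|+|g|\le C(1+|x|^p+|\nu|_p^p)$.
\end{itemize}
For $(s,a,\mu)\in\Lp\times\Omega\times\cP_p(\Omega)$, define the state $X=X(s,a,\mu)$ by
\begin{equation}\label{state}
X_t=s_t+L_t+\sum_{\tau_j\le t}l_j(u_j)+\Gamma z_t+K\bar\mu_t+\int_{[0,t]\times U}b(r,X_r,\nu_r,u)\,q(dr,du),
\end{equation}
where $\nu_r$ is the law of $X_r(s,\cdot,\mu)$ under $\mu$. This is well posed by Lemma \ref{lem:cont}. The costs are
\[
\Psi(s,a,\mu)=\int f(t,X_t,\nu_t,u)\,q(dt,du)+g(X_T,\nu_T),\qquad J(P;s,\mu)=\int\Psi(s,a,\mu)\,P(da).
\]

\begin{definition}\label{def:control}
The set $\cR^m$ of \emph{relaxed controls} consists of the $P\in\cP_p(\Omega)$ under which $\omega$ has law $\Q$, $z\in\cZ^m$, and $\E^P[M_{t'}-M_t\mid a|_t]=0$ for $0<t<t'\le T$. Here $M$ ranges over $L$ and the processes
\[
M^\varphi_t=\sum_{\tau_j\le t}\varphi(u_j)-\int_{[0,t]\times U}\lambda_r\varphi(u)\,q(dr,du),\qquad\varphi\in C(U).
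\]
\end{definition}

\begin{definition}\label{def:sol}
A \emph{population} is a random element $(S,\mu)$ of $\Lp\times\cR^m$ such that $S$ has the prescribed law and $\E|\mu|_p^p<\infty$. A \emph{response} to it is an $\cR^m$-valued Borel function $P$ of $(S,\mu)$ such that $\E|P|_p^p<\infty$ and, for each $t$, $P|_t$ is a.s.\ a Borel function of $(S|_t,\mu|_t)$. A population is a \emph{relaxed solution} of \eqref{mfg} if
\begin{itemize}
\item[(i)] for each $t$, $\mu|_t$ and $S$ are conditionally independent given $S|_t$;
\item[(ii)] $\E J(\mu;S,\mu)\le\E J(P;S,\mu)$ for every response $P$.
\end{itemize}
\end{definition}

To recover \eqref{mfg}, draw $(S,\mu)$, then draw $a$ with law $\mu$, and let $\mathcal G=\sigma(S,\mu)$. Condition (i) says that the population does not anticipate the common noise. As in \cite{CDL16}, $\mu$ need not be a function of $S$.

\begin{theorem}[Finite fuel]\label{thm:finite}
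Under $\cA_1$--$\cA_3$, a relaxed solution exists for every $m<\infty$. If $S$ is deterministic, $\mu$ can be chosen deterministic.
\end{theorem}

For unlimited fuel we assume that the data have a leading part. The second inequality in $\cA_4$ is of the type used by Brezis and Lieb \cite{BL}.
\begin{itemize}
\item[$\cA_4$.] There are $\hat b,\hat f,\hat g$, independent of $u$ and satisfying $\cA_2$ and $\cA_3$, such that for every $\eps>0$ and all arguments
\begin{gather*}
|b(t,x,\nu,u)-\hat b(t,x,\nu)|\le\eps(|x|+|\nu|_p)+C_\eps,\\
\begin{aligned}
&|f(t,x,\nu,u)-\hat f(t,x',\nu')|+|g(x,\nu)-\hat g(x',\nu')|\\
&\qquad\le\eps(|x'|^p+|\nu'|_p^p)+C_\eps\big(1+|x-x'|^p+\cW_p^p(\nu,\nu')\big).
\end{aligned}
\end{gather*}
\end{itemize}
For $z\in\cZ$ and $\zeta\in\cP_p(\cZ)$, the \emph{noise-free cost} is
\[
\Phi(z,\zeta)=\int_0^T\hat f(t,\hat X_t,\hat\nu_t)\,dt+\hat g(\hat X_T,\hat\nu_T),\qquad
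\hat X_t=\Gamma z_t+K\bar\zeta_t+\int_0^t\hat b(r,\hat X_r,\hat\nu_r)\,dr,
\]
where $\hat\nu_r$ is the law of $\hat X_r(\cdot,\zeta)$ under $\zeta$.
\begin{itemize}
\item[$\cA_5$.] There are $c,C>0$ and $\beta\in[0,1]$ such that, for all $z\in\cZ$ and $\zeta\in\cP_p(\cZ)$,
\[
\Phi(z,\delta_0)\ge c|z_T|^p-C,\qquad\int\Phi(z',\zeta)\,\zeta(dz')-\Phi(\beta\bar\zeta,\zeta)\ge cV(\zeta)^p-C .
\]
\end{itemize}
The last inequality says that the members of a very active population gain, on average, by playing a fraction of its mean control.

\begin{theorem}[General singular controls]\label{thm:general}
Under $\cA_1$--$\cA_5$, a relaxed solution exists for $m=\infty$. If $S$ is deterministic, $\mu$ can be chosen deterministic.
\end{theorem}

We now specialize to \eqref{fu}--\eqref{fucost}. Write $o(w)$ for a term bounded by $\eps w+C_\eps$ for every $\eps>0$, uniformly in all arguments.
\begin{itemize}
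\item[$\cA_6$.] We have $p\ge2$. Each $h_j$ is $C^1$, with $|h_j'(y)|\le C(1+|y|^{p-1})$ and $h_j(y)=c_j|y|^{p-2}y+o(|y|^{p-1})$ for some $c_j>0$. With $w=|x|+|\nu|_p$,
\begin{gather*}
b^{(i)}=-\rho^{(i)}_tx^{(i)}+o(w)\quad(i=1,2),\qquad b^{(3)}=A_tx^{(3)}+o(w),\\
f_0=\sum_{i=1}^3F_i(t,x^{(i)})+o(w^p),\qquad g_0=\sum_{i=1}^3G_i(x^{(i)})+o(w^p).
\end{gather*}
The scalars $\rho^{(i)}\ge0$ and the matrix $A$ are bounded and Borel. The functions $F_i,G_i$ are Borel, convex and positively $p$-homogeneous in $x^{(i)}$, and lie between $0$ and $C|x^{(i)}|^p$.
\end{itemize}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Consider the game \eqref{fu}--\eqref{fucost} with $m=\infty$.
\begin{itemize}
\item[(a)] If $\cA_1$--$\cA_3$ and $\cA_6$ hold and $\eta^{(i)}(\eta^{(i)}+\kappa^{(i)})>0$ for $i=1,2$, then $\cA_4$ and $\cA_5$ hold. In particular, a relaxed solution exists.
\item[(b)] If $\eta^{(i)}(\eta^{(i)}+\kappa^{(i)})\le0$ for some $i$, then for every $p\ge2$ the other data can be chosen so that $\cA_1$--$\cA_3$ and $\cA_6$ hold and no relaxed solution exists.
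\item[(c)] In the liquidation game of Section \ref{sec:liq}, let $S=0$, let the spreads start at $0$, and let the signals be positive. If $\kappa^{(i)}=\vartheta\eta^{(i)}$ for $i=1,2$, then a relaxed solution exists if and only if $\vartheta>-1$.
\end{itemize}
\end{theorem}

An \emph{$N$-player game} is played on any probability space with a right-continuous complete filtration $\mathbb F$ that carries $S$ and independent copies $(\xi^i,W^i,\Pi^i)_{i\le N}$ of the idiosyncratic noise, independent of $S$. We require that $\xi^i$ is $\mathcal F_0$-measurable, that $W^i$ is an $\mathbb F$-Brownian motion, and that $\Pi^i$ is an $\mathbb F$-Poisson process. We also require that $S$ is $\mathcal F_T$-measurable, that $S|_t$ is $\mathcal F_{t-}$-measurable, and that $\mathcal F_{t-}$ and $S$ are conditionally independent given $S|_t$. The filtration generated by the noises is an example, and larger filtrations serve as correlation devices.

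Player $i$ chooses a predictable $U$-valued process $u^i$ and an adapted $Z^i\in\cZ^m$ with $\E|Z^i_T|^p<\infty$. Let $a^i$ be the resulting action and $\mu^N=\frac1N\sum_i\delta_{a^i}$. The states $X(S,a^i,\mu^N)$ solve the equations in \eqref{mfg} with $\nu$ and $\bar Z$ replaced by the empirical law and the empirical mean. The cost of player $i$ is $\E\Psi(S,a^i,\mu^N)$. In an \emph{$\eps$-Nash equilibrium}, no player can lower her cost by more than $\eps$ while the control processes of the others stay fixed.

\begin{theorem}[The $N$-player limit]\label{thm:limit}
Assume $\cA_1$--$\cA_3$. If $m=\infty$, assume also $\cA_4$ and $\cA_5$.
\begin{itemize}
\item[(a)] For any $\eps_N$-Nash equilibria with $\eps_N\to0$, the sequence $(S,\mu^N)$ is tight in $\Lp\times\cP_p(\Omega)$, and each of its limit points in law is a relaxed solution.
\item[(b)] For every relaxed solution $(S,\mu)$ there are, for all large $N$, an $N$-player game and an $\eps_N$-Nash equilibrium of it such that $\eps_N\to0$ and $(S,\mu^N)\to(S,\mu)$ in law.
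\end{itemize}
\end{theorem}

\begin{remark}
(1) By \cite[Proposition 3.3]{Fu}, the relaxed controls of that paper are the laws of weak solutions driven by Brownian motions and by a marked point process of intensity $\lambda_tq(dt,du)$. Regarding the correlation of $W^{(1)}$ and $W^{(2)}$ as given, they are the images of $\cR^m$ under the state map for $m<\infty$. Thus Theorem \ref{thm:finite} with $S=0$ contains \cite[Theorem 3.4]{Fu}. There $b^{(i)}$ is only locally Lipschitz in the law of $Z^{(i)}_t$, but projecting this law onto $[0,m]^d$ gives $\cA_2$ without changing the game.

(2) The moment condition on responses is no restriction in Theorem \ref{thm:general}. By \eqref{coercive} below, a control with infinite $p$-th moment has infinite cost.

(3) $\cA_5$ does not require linearity or convexity. For example, let $D=k$, let $\Gamma$ be the identity, and let $K$ have non-negative entries. Let $\hat b_j$ depend only on $(t,x_j)$ and vanish at $x_j=0$. Let $\hat f$ and $\hat g-c\sum_j|x_j|^p$ be independent of $\nu$ and non-decreasing on $\R^k_+$. Scalar comparison gives $\hat X(0,\zeta)\ge0$ and $\hat X(z,\zeta)\ge\hat X(0,\zeta)+e^{-CT}z$. Hence $\Phi(z,\zeta)-\Phi(0,\zeta)\ge c'|z_T|^p$ for some $c'>0$, and $\cA_5$ holds with $\beta=0$.
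\end{remark}

\section{Existence of Equilibria with Finite Fuel Constraint}\label{sec:finite}

\subsection{Existence of Equilibria with Finitely Many Noise Paths}

\begin{lemma}\label{lem:cont}
Equation \eqref{state} has a unique solution. The functions $\Psi$ and $J$ are jointly continuous, and
\begin{equation}\label{growth}
|\Psi(s,a,\mu)|\le C\big(1+\|s\|^p+|a|^p+|\mu|_p^p\big).
\end{equation}
\end{lemma}
\begin{proof}
Write $X=y+B$, where $B$ is the drift integral. The map $(s,a,\mu)\mapsto y\in\Lp$ is continuous, and $\|y\|\le C(\|s\|+|a|+|\mu|_p)$. Apply Picard iteration to $B$, first in $L^p(\mu;C([0,T];\R^D))$ and then for a single $a$ with $\nu$ fixed. This gives existence and uniqueness. Gr\"onwall's inequality bounds $\|X\|^p+\int|\nu_t|_p^p\,d\ell$ by the right side of \eqref{growth}, so \eqref{growth} follows from $\cA_3$.

Let $(s^n,a^n,\mu^n)\to(s,a,\mu)$. Since all elements of $\mathcal U$ have the same time marginal,
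\begin{equation}\label{stable}
\sup_t\Big|\int_{[0,t]\times U}\varphi\,d(q^n-q)\Big|\to0\qquad\text{for every }\varphi\in L^1([0,T];C(U)).
\end{equation}
Let $\Delta_n$ be this supremum for $\varphi(r,u)=b(r,X_r,\nu_r,u)$. Then
\[
|X^n_t-X_t|\le|y^n_t-y_t|+\Delta_n+C\int_0^t\big(|X^n_r-X_r|+\cW_p(\nu^n_r,\nu_r)\big)\,dr .
\]
Use this first for random $a^n\to a$ with laws $\mu^n$ and $\mu$, given by Skorokhod's representation. Both $\|y^n-y\|$ and $\Delta_n$ tend to $0$ in $p$-th mean, by uniform integrability. Gr\"onwall's inequality gives $\int\cW_p^p(\nu^n_t,\nu_t)\,d\ell\to0$. Using it again for the given actions, we get $\|X^n-X\|\to0$. By Vitali's theorem and compactness of $U$,
\[
\int_0^T\sup_u|f(t,X^n_t,\nu^n_t,u)-f(t,X_t,\nu_t,u)|\,dt\to0 .
\]
Together with \eqref{stable} and the continuity of $g$, this shows that $\Psi$ is continuous. The continuity of $J$ then follows from \eqref{growth}.
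\end{proof}

By right continuity and a monotone class argument, the martingale conditions in Definition \ref{def:control} are equivalent to the vanishing of countably many functionals
\begin{equation}\label{tests}
P\mapsto\int(M_{t'}-M_t)\,\chi(a|_t)\,P(da),\qquad\chi\text{ bounded and continuous}.
\end{equation}
The integrand is bounded by $C(1+|\omega|)$ and is continuous wherever no $\tau_j$ equals $t$ or $t'$. So \eqref{tests} is continuous at every $P$ with noise marginal $\Q$, and $\cR^m$ is closed. It is also convex and non-empty. For $m<\infty$ it is compact, because the law of $\omega$ is fixed and the other coordinates range over compact sets. Its topology is then the weak topology.

\begin{proposition}\label{prop:fixed}
If $m<\infty$ and $S$ takes finitely many values, there is a relaxed solution in which $\mu$ is a function of $S$ and each $\mu|_t$ is a function of $S|_t$.
\end{proposition}
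\begin{proof}
Let $S$ take the values $s_1,\dots,s_n$ with positive probabilities. Let $\mathcal K$ be the set of $(P_1,\dots,P_n)\in(\cR^m)^n$ such that $P_i|_t=P_j|_t$ whenever $s_i|_t=s_j|_t$. It is a non-empty compact convex subset of a locally convex space. To $(\mu_i)\in\mathcal K$ assign the set of minimizers over $\mathcal K$ of $\sum_i\mathbb P(S=s_i)J(P_i;s_i,\mu_i)$. This function is jointly continuous and affine in $(P_i)$. Hence the correspondence has a closed graph and non-empty convex values. The Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB} gives a fixed point. The responses to it are exactly the elements of $\mathcal K$, so it is a relaxed solution.
\end{proof}

\subsection{Approximation}

\begin{lemma}\label{lem:tight}
Let $(S,\mu^n)$ be random elements of $\Lp\times\cP_p(\Omega)$ satisfying Definition \ref{def:sol}(i). Suppose that each mean measure $\E\mu^n$ has noise marginal $\Q$ and that
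\begin{equation}\label{UI}
\lim_{R\to\infty}\sup_n\E\int_{\{|z_T|>R\}}|z_T|^p\,d\mu^n=0 .
\end{equation}
Then the sequence is tight and the variables $|\mu^n|_p^p$ are uniformly integrable. A limit in law $(S,\mu)$ satisfies Definition \ref{def:sol}(i), provided $\mu$ a.s.\ has noise marginal $\Q$.
\end{lemma}
\begin{proof}
There are compact sets $\Omega_j\subset\Omega$ with $\sup_n\E\int_{\Omega_j^c}(1+|a|^p)\,d\mu^n\le4^{-j}$. This implies the uniform integrability. The laws $\mu$ with $\int_{\Omega_j^c}(1+|a|^p)\,d\mu\le2^{-j}$ for all $j\ge j_0$ form a relatively compact set. It contains $\mu^n$ with probability at least $1-2^{1-j_0}$, which proves tightness.

Condition (i) means that $\E[\chi(S|_t,\mu^n|_t)\psi(S)]=0$ for all bounded continuous $\chi$ and all bounded Borel $\psi$ with $\E[\psi(S)\mid S|_t]=0$. The law of $S$ is fixed, and $\psi$ can be approximated in $L^1$ of this law by bounded continuous functions. So the identity passes to the limit.
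\end{proof}

To pass optimality to the limit we need responses that depend continuously on $e=(s,\mu)$. Write $e|_t=(s|_t,\mu|_t)$. A \emph{simple strategy} $\pi$ uses a grid $t_i=iT/I$ and decisions $\mathsf d_i=(u^i,z^i)$, $0\le i\le I$, from a finite subset of $U\times\{z\in\R^k_+:|z|\le m\}$. The decision $\mathsf d_0$ is fixed. Given the earlier decisions, $\mathsf d_i$ is drawn with probabilities $\pi_i$. These are continuous functions of $(e|_{t_i},\omega|_{t_i})$ if $0<i<I$, and of $(e,\omega)$ if $i=I$. Let $\pi(\mathsf d\,|\,e,\omega)$ be their product. Let $a(\omega,\mathsf d)$ be the action of the strict control with $u_t=u^i$ on $(t_i,t_{i+1}]$ and $z_t=\max_{t_i\le t}z^i$, componentwise. Put
\[
P^\pi(e)=\sum_{\mathsf d}\int\pi(\mathsf d\,|\,e,\omega)\,\delta_{a(\omega,\mathsf d)}\,\Q(d\omega).
\]
Then $P^\pi$ is a response to every population. By dominated convergence it is continuous on $\Lp\times\cR^\infty$. The following version of the chattering lemma is proved in Appendix \ref{app}.

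\begin{lemma}\label{lem:dense}
Let $m\le\infty$. For every response $P$ to a population $(S,\mu)$ there are simple strategies $\pi^n$ with $\E\dist(P^{\pi^n}(S,\mu),P)\to0$.
\end{lemma}

By Lemma \ref{lem:cont}, it therefore suffices to check Definition \ref{def:sol}(ii) for simple strategies.

We now discretize $S$ on the grid of mesh $T/n$. On the first cell put $S^n=0$. On each later cell take the average of $S$ over the preceding cell, and at $T$ take $S_T$. Round all values towards $0$ onto $n^{-1}\mathbb Z^D\cap[-n,n]^D$. Then $S^n$ takes finitely many values, $S^n|_t$ is a function of $S|_t$, $\|S^n\|\le\|S\|$ and $\|S^n-S\|\to0$. Let $(S^n,\mu^n)$ be a solution from Proposition \ref{prop:fixed} with fuel $m\wedge n$.

\begin{proposition}\label{prop:limit}
Let $m\le\infty$. If these $\mu^n$ satisfy \eqref{UI}, then $(S,\mu^n)$ has a limit point in law, and every limit point is a relaxed solution with fuel $m$. If $S$ is deterministic, so is the limit.
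\end{proposition}
\begin{proof}
By Lemma \ref{lem:tight} and closedness of $\cR^m$, limit points exist and are populations satisfying (i). Along the corresponding subsequence, $(S^n,\mu^n)\to(S,\mu)$ in law. For a simple strategy $\pi$ and large $n$,
\[
\E J(\mu^n;S^n,\mu^n)\le\E J\big(P^\pi(S^n,\mu^n);S^n,\mu^n\big).
\]
Both integrands are continuous functions of $(S^n,\mu^n)$, and they are uniformly integrable by \eqref{growth}. So the inequality holds for $(S,\mu)$, which proves (ii). If $S$ is deterministic, then so are all $\mu^n$ and their limits.
\end{proof}

For $m<\infty$, \eqref{UI} is trivial. This proves Theorem \ref{thm:finite}.

\section{Existence of Equilibria with General Singular Controls}\label{sec:general}

\subsection{Uniform Integrability}
In this subsection we assume $\cA_4$ and $\cA_5$ and prove \eqref{UI}. Put $\Xi=\Xi(s,\mu)=1+\|s\|^p+\int|\omega|^pd\mu$.

\begin{lemma}\label{lem:compare}
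For every $\eps>0$, all $(s,a,\mu)$ and all $(z',\zeta)\in\cZ\times\cP_p(\cZ)$,
\[
|\Psi(s,a,\mu)-\Phi(z',\zeta)|\le\eps\big(|z'_T|^p+V(\zeta)^p\big)+C_\eps\big(\Xi+|\omega|^p+\|z-z'\|^p+\cW_p^p(\mu^Z,\zeta)\big).
\]
\end{lemma}
\begin{proof}
Denote the two brackets on the right by $E_1$ and $E_2$, and note that $E_2\ge1$. Let $\hat X$ and $\hat\nu$ correspond to $(z',\zeta)$. Gr\"onwall's inequality gives $|\hat X_t|+|\hat\nu_t|_p\le C(1+|z'_T|+V(\zeta))$. Hence, by $\cA_2$ and $\cA_4$, for every $\delta>0$,
\begin{align*}
|X_t-\hat X_t|\le{}&|s_t|+|\omega|+C|z_t-z'_t|+C|\bar\mu_t-\bar\zeta_t|+C\delta\big(|z'_T|+V(\zeta)\big)+C_\delta\\
&+C\int_0^t\big(|X_r-\hat X_r|+\cW_p(\nu_r,\hat\nu_r)\big)\,dr .
\end{align*}
Note that $\|\bar\mu-\bar\zeta\|\le\cW_p(\mu^Z,\zeta)$. Take $L^p$ norms under a coupling of $\mu$ and $\zeta$ that attains $\cW_p(\mu^Z,\zeta)$, and use Gr\"onwall's inequality to bound $\cW_p(\nu_t,\hat\nu_t)$. Then use Gr\"onwall's inequality for the given pair $(a,z')$. The result is
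\[
\|X-\hat X\|^p+\int\cW_p^p(\nu_t,\hat\nu_t)\,d\ell\le C\delta^pE_1+C_\delta E_2 .
\]
For every $\eps'>0$, $\cA_4$ now gives $|\Psi-\Phi|\le C\eps'(1+E_1)+C_{\eps'}(1+C\delta^pE_1+C_\delta E_2)$. Choose $\eps'$ first and then $\delta$.
\end{proof}

Taking $z'=z$ and $\zeta=\delta_0$, and using $\cA_5$, we obtain
\begin{equation}\label{coercive}
\Psi(s,a,\mu)\ge c|z_T|^p-C\big(\Xi+|\omega|^p+V(\mu)^p\big).
\end{equation}

We use two deviations. Fix $\mu$ and $R\ge0$. Let $T_R=\inf\{t\le T:\int|z_t|^pd\mu>R^p\}$, with $\inf\emptyset=\infty$. The actions $a_{1,R}$ and $a_{2,R}$ are obtained from $a$ by replacing $z$ with
\begin{equation}\label{dev}
z^{1,R}_t=\begin{cases}z_t,&t<T_R,\\ z_{T_R-}\vee\beta\bar\mu_t,&t\ge T_R,\end{cases}
\qquad\text{and}\qquad z^{2,R}_t=z_t\wedge R,
\end{equation}
componentwise. Both belong to $\cZ^m$ if $z$ and $\bar\mu$ do, and $a_{j,R}|_t$ is a Borel function of $(a|_t,\mu|_t)$. The average gains from these deviations are
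\[
\Lambda_{j,R}^\theta(s,\mu)=\int\Big[\Psi(s,a,\mu)-\Psi\big(s,a_{j,R},\mu+\theta(\delta_{a_{j,R}}-\delta_a)\big)\Big]\mu(da),\qquad j=1,2 .
\]
Here $\theta$ is the weight of one player. Either $\theta=0$, or $\theta=1/N$ and $\mu$ is the empirical measure of $N$ actions.

\begin{lemma}\label{lem:gain}
There are $\theta_0,c,C>0$ such that, for all $\theta\le\theta_0$ and all $s,\mu,R$, with $V=V(\mu)$,
\begin{align}
\Lambda^\theta_{1,R}&\ge1_{\{V>R\}}\big(cV^p-C(R^p+\Xi)\big),\label{gain1}\\
\Lambda^\theta_{2,R}&\ge\int_{\{|z_T|>R\}}\big(c|z_T|^p-C(R^p+\Xi+V^p+|\omega|^p)\big)\,d\mu .\label{gain2}
\end{align}
\end{lemma}
\begin{proof}
If $V\le R$, then $T_R=\infty$ and $\Lambda^\theta_{1,R}=0$. Let $V>R$, so that $T_R\le T$. Monotone convergence gives $\int|z_{T_R-}|^pd\mu\le R^p$, and so $|\bar\mu_{T_R-}|\le R$. Therefore
\[
\sup_t|z^{1,R}_t-\beta\bar\mu_t|\le|z_{T_R-}|+R,\qquad\int\|z^{1,R}-\beta\bar\mu\|^p\,d\mu\le CR^p .
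\]
The measure $\mu'=\mu+\theta(\delta_{a_{1,R}}-\delta_a)$ has the same noise marginal as $\mu$, and
\[
\cW_p^p\big((\mu')^Z,\mu^Z\big)\le\theta\|z^{1,R}-z\|^p\le C\theta(|z_T|^p+V^p).
\]
Put $\zeta=\mu^Z$. Use Lemma \ref{lem:compare} to compare $\Psi(s,a,\mu)$ with $\Phi(z,\zeta)$, and $\Psi(s,a_{1,R},\mu')$ with $\Phi(\beta\bar\zeta,\zeta)$. Integration gives
\[
\Lambda^\theta_{1,R}\ge\int\Phi(z,\zeta)\,\zeta(dz)-\Phi(\beta\bar\zeta,\zeta)-4\eps V^p-C_\eps(\Xi+R^p+\theta V^p).
\]
Now \eqref{gain1} follows from $\cA_5$, on choosing first $\eps$ and then $\theta_0$ small.

The integrand of $\Lambda^\theta_{2,R}$ vanishes if $|z_T|\le R$. Otherwise, bound its first term from below by \eqref{coercive} and its second from above by \eqref{growth}. Since truncation does not increase $V$, this gives \eqref{gain2}.
\end{proof}

For an integrable random variable $Y\ge0$ and $r>1$, we have $\int_r^{r^2}y\,\mathbb P(Y>y)\,\frac{dy}y\le\E Y$. Hence
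\begin{equation}\label{level}
y\,\mathbb P(Y>y)\le\frac{\E Y}{\log r}\qquad\text{for some }y\in[r,r^2].
\end{equation}

\begin{lemma}\label{lem:gehring}
Let $Y_n\ge0$ be integrable, let $H_n\ge0$ be uniformly integrable, and let $\eps_n\to0$. Suppose that
\[
\E[Y_n;Y_n>y]\le C\,\E[y+H_n;Y_n>y]+\eps_n\qquad\text{for all }y\ge0\text{ and all }n .
\]
Then $(Y_n)$ is uniformly integrable.
\end{lemma}
\begin{proof}
Taking $y=0$ gives $\sup_n\E Y_n<\infty$. Taking $y$ from \eqref{level} then gives
\[
\E[Y_n;Y_n>r^2]\le\frac C{\log r}+C\,\E[H_n;Y_n>r]+\eps_n .
\]
Since $\mathbb P(Y_n>r)\le C/r$, we get $\lim_{r\to\infty}\limsup_n\E[Y_n;Y_n>r^2]=0$. This suffices because each $Y_n$ is integrable.
\end{proof}

\begin{proposition}\label{prop:UI}
Let $(S^n,\mu^n)$ be random elements of $\Lp\times\cP_p(\Omega)$ such that $\E\mu^n$ has noise marginal $\Q$, $\E V(\mu^n)^p<\infty$, and $(\|S^n\|^p)$ is uniformly integrable. Suppose that $\theta_n\to0$, $\eps_n\to0$ and
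\[
\E\Lambda^{\theta_n}_{j,R}(S^n,\mu^n)\le\eps_n\qquad\text{for }j=1,2\text{ and all }R\ge0 .
\]
Then \eqref{UI} holds.
\end{proposition}
\begin{proof}
Discard the finitely many $n$ with $\theta_n>\theta_0$. The variables $\Xi_n=\Xi(S^n,\mu^n)$ are uniformly integrable. By \eqref{gain1} and Lemma \ref{lem:gehring} with $y=R^p$, so are the variables $V(\mu^n)^p$. Next draw $a$ with conditional law $\mu^n$. Put $Y_n=|z_T|^p$ and $H_n=\Xi_n+V(\mu^n)^p+|\omega|^p$. Then $(H_n)$ is uniformly integrable. By \eqref{gain2} and Lemma \ref{lem:gehring}, so is $(Y_n)$, and this is \eqref{UI}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $(S^n,\mu^n)$ be as in Proposition \ref{prop:limit}, with fuel $n$. The maps $a\mapsto a_{j,R}$ do not anticipate, change only $z$, and respect the fuel bound. So the images of $\mu^n$ under them are responses, and optimality gives $\E\Lambda^0_{j,R}(S^n,\mu^n)\le0$. Proposition \ref{prop:UI} yields \eqref{UI}, and Proposition \ref{prop:limit} completes the proof.
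\end{proof}

\subsection{The Sharp Threshold}
We first give a criterion for $\cA_5$ that involves single deterministic paths only. Write $\langle\nu\rangle$ for the mean of $\nu$.

\begin{proposition}\label{prop:cop}
Let $\hat b$ be a linear function of $(x,\langle\nu\rangle)$ for each $t$. Let $\hat f$ and $\hat g$ depend on $\nu$ only through $\langle\nu\rangle$, be convex in $x$, and be positively $p$-homogeneous in $(x,\langle\nu\rangle)$. Put $\phi(z,y)=\Phi(z,\delta_y)$. Then $\cA_5$ holds if
\begin{equation}\label{cop}
\phi(z,0)>0\quad\text{and}\quad\inf_{0\le\beta<1}\phi(\beta z,z)<\phi(z,z)\qquad\text{for every }z\in\cZ\setminus\{0\}.
\end{equation}
\end{proposition}
\begin{proof}
By linearity, $\Phi(z,\zeta)=\phi(z,\bar\zeta)$. The function $\phi$ is continuous, positively $p$-homogeneous, and convex in its first argument. The set $\Sigma=\{z\in\cZ:|z_T|=1\}$ is compact. So there are $c,\delta>0$ such that $\phi(z,y)\ge c|z_T|^p$ whenever $|y_T|\le\delta|z_T|$. Since $|\phi(z,y)|\le C(|z_T|^p+|y_T|^p)$, it follows that
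\begin{equation}\label{philower}
\phi(z,y)\ge c|z_T|^p-C|y_T|^p\qquad\text{for all }z,y\in\cZ .
\end{equation}
This contains the first inequality of $\cA_5$.

The open sets $\{y\in\Sigma:\phi(\beta y,y)<\phi(y,y)\}$ cover $\Sigma$, and by convexity they increase with $\beta\in[0,1)$. Hence one of them equals $\Sigma$. For this $\beta$ we have $\phi(y,y)-\phi(\beta y,y)\ge c|y_T|^p$ on $\cZ$. Let $\Delta=\int\phi(z,\bar\zeta)\,\zeta(dz)-\phi(\beta\bar\zeta,\bar\zeta)$. Jensen's inequality gives $\Delta\ge c|\bar\zeta_T|^p$, and \eqref{philower} gives $\Delta\ge cV(\zeta)^p-C|\bar\zeta_T|^p$. A convex combination of these two bounds gives the second inequality of $\cA_5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(a) Let $\hat b$ be the linear part in $\cA_6$, and put
\[
\hat f=\sum_{i=1}^3F_i+\sum_{i=1}^2\rho^{(i)}_t\sum_jc_j|x^{(i)}_j|^p,\qquad
\hat g=\sum_{i=1}^3G_i+\frac1p\sum_{i=1}^2\sum_jc_j|x^{(i)}_j|^p .
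\]
By \eqref{fucost}, $f-\hat f$ and $g-\hat g$ are $o(w^p)$. Convexity and growth give $|\hat f(t,x)-\hat f(t,x')|\le C(|x|+|x'|)^{p-1}|x-x'|$, and likewise for $\hat g$. Young's inequality yields $\cA_4$. Moreover,
\[
\phi(z,y)=\sum_{i=1}^2\phi_i\big(\eta^{(i)}z^{(i)}+\kappa^{(i)}y^{(i)}\big)+\phi_3(z),
\]
where the $\phi_i$ are non-negative and positively $p$-homogeneous. For $i=1,2$, an input $v$ produces the terminal state $\int_{[0,T]}\exp(-\int_t^T\rho^{(i)}_rdr)\,dv_t$. Hence $\phi_i(\pm v)\ge c|v_T|^p$ for non-decreasing $v$ with $v_{0-}=0$. Since $\eta^{(i)}\ne0$, we get $\phi(z,0)>0$ for $z\ne0$.

By hypothesis, the numbers $\beta_i=1-(1-\beta)\eta^{(i)}/(\eta^{(i)}+\kappa^{(i)})$ lie in $(0,1)$ if $\beta<1$ is close to $1$. Then, for $z\neq0$,
\[
\phi(z,z)-\phi(\beta z,z)=\sum_{i=1}^2(1-\beta_i^p)\,\phi_i\big((\eta^{(i)}+\kappa^{(i)})z^{(i)}\big)+(1-\beta^p)\phi_3(z)>0 .
\]
So Proposition \ref{prop:cop} applies.

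(b) We may take $i=1$, and we write $\eta,\kappa$ for $\eta^{(1)},\kappa^{(1)}$. Let $d=1$, $h(y)=|y|^{p-2}y$, $\alpha^{(1)}=1$ and $\alpha^{(2)}=0$. Let $\xi,S,b,\sigma,l,f_0$ vanish, and put
\[
g_0=\frac\varrho p|x^{(3)}|^p-x^{(3)},\qquad\varrho=-\eta(\eta+\kappa)|\eta+\kappa|^{p-2}\ge0 .
\]
Consider any population and let $y=\bar\mu^{(1)}_T$. The cost depends on $z^{(1)}$ only through the additive term $\gamma_y(z^{(1)}_T)$, where
\[
\gamma_y(v)=\frac1p|\kappa y+\eta v|^p+\frac\varrho p|v|^p-v .
\]
This function is convex, and $\gamma_y'(y)=-1$. Replacing $z^{(1)}$ by a single jump of size $y+\delta$ at time $T$ gives a response. By Jensen's inequality, it changes the expected cost by at most $\E[\gamma_y(y+\delta)-\gamma_y(y)]$. Divided by $\delta$, this tends to $-1$ as $\delta\downarrow0$, by dominated convergence. So the population is not a solution.

(c) Existence for $\vartheta>-1$ follows from (a). Let $\vartheta\le-1$. In any population,
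\[
\E X^{(i)}_t=(1+\vartheta)\eta^{(i)}\,\E\int_{[0,t]}e^{-\rho^{(i)}(t-r)}\,d\bar\mu^{(i)}_r\le0,\qquad i=1,2 .
\]
Add $\delta>0$ to both $z^{(1)}$ and $z^{(2)}$ from time $0$ on. This leaves $X^{(3)}$ unchanged and adds $\delta\eta^{(i)}e^{-\rho^{(i)}t}$ to $X^{(i)}_t$. By \eqref{fucost}, the expected cost is a quadratic polynomial in $\delta$. Its derivative at $0$ is
\[
\sum_{i=1}^2\eta^{(i)}\Big(e^{-\rho^{(i)}T}\E X^{(i)}_T+2\int_0^Te^{-\rho^{(i)}t}\big((1+\rho^{(i)})\E X^{(i)}_t-\varsigma^{(i)}_t\big)\,dt\Big)<0 .
\]
So no population is a solution.
\end{proof}

\begin{remark}\label{rem:counter}
Separability cannot simply be dropped from $\cA_6$. In the example of (b), take instead $p=2$, $\eta^{(i)}=1$, $\kappa^{(i)}=6$ and the strongly convex cost
\[
g_0=\tfrac12(x^{(1)}-3x^{(3)})^2+\tfrac12(x^{(2)})^2+\tfrac12(x^{(3)})^2-x^{(3)} .
\]
Then $\gamma_y(v)=\frac12(6y+v)^2+\frac12(6y-2v)^2+\frac12v^2-v$. Again $\gamma_y'(y)=-1$, so there is no relaxed solution.
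\end{remark}

\section{Convergence of the $N$-Player Games}\label{sec:N}

\begin{proof}[Proof of Theorem \ref{thm:limit}(a)]
\textbf{Step 1: tightness.} Let $m=\infty$. For $\mu=\mu^N$, $T_R$ is a stopping time, so the deviations \eqref{dev} are available to every player. Averaging the Nash inequalities gives $\E\Lambda^{1/N}_{j,R}(S,\mu^N)\le\eps_N$, and Proposition \ref{prop:UI} gives \eqref{UI}. For $m<\infty$, \eqref{UI} is trivial. Since $\mu^N|_t$ is $\mathcal F_{t-}$-measurable, Definition \ref{def:sol}(i) holds for $e^N=(S,\mu^N)$. So Lemma \ref{lem:tight} applies. Pass to a subsequence along which $e^N\to e=(S,\mu)$ in law.

\textbf{Step 2: admissibility.} By the law of large numbers, $\mu$ a.s.\ has noise marginal $\Q$. Evaluated at $\mu^N$, a functional \eqref{tests} is an average of $N$ variables that are bounded in $L^2$. They are orthogonal, because the martingales of different players have zero covariation. So the average tends to $0$ in $L^2$, and the functional vanishes a.s.\ at $\mu$. Thus $\mu\in\cR^m$ a.s., and $e$ is a population satisfying (i).

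\textbf{Step 3: optimality.} Let $\pi$ be a simple strategy. Player $i$ can apply it to $(e^N,\omega^i)$, where $e^N$ is formed from the equilibrium actions. Generate the draws from independent uniform variables. For each fixed value of these variables we get an admissible strategy, so the Nash inequality also holds for the mixture. Let $\iota$ be an independent uniform index in $\{1,\dots,N\}$. Then
\[
\E J(\mu^N;e^N)\le\eps_N+\E\sum_{\mathsf d}\pi(\mathsf d\,|\,e^N,\omega^\iota)\,
\Psi\Big(S,a(\omega^\iota,\mathsf d),\mu^N+\tfrac1N\big(\delta_{a(\omega^\iota,\mathsf d)}-\delta_{a^\iota}\big)\Big).
\]
Given $e^N$, the law of $\omega^\iota$ is the noise marginal of $\mu^N$. Hence $(e^N,\omega^\iota)\to(e,\omega)$ in law, where $\omega$ has law $\Q$ and is independent of $e$. The last argument of $\Psi$ is within distance $C(1+|a^\iota|^p)/N$ of $\mu^N$. The maps $\pi(\mathsf d\,|\,\cdot)$ and $a(\cdot,\mathsf d)$ are a.s.\ continuous at the limit, and all integrands are uniformly integrable by \eqref{growth}. In the limit we obtain $\E J(\mu;e)\le\E J(P^\pi(e);e)$. Lemma \ref{lem:dense} gives (ii).
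\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}(b)]
\textbf{Step 1: construction.} Let $e=(S,\mu)$ be a relaxed solution, and put $J^*=\E J(\mu;e)$. Since $\mu$ is itself a response, Lemma \ref{lem:dense} gives simple strategies $\pi^n$ with $\E\dist(P^{\pi^n}(e),\mu)\to0$. Give each player an idiosyncratic noise and a uniform variable, all independent of each other and of $e$. Let $\mathbb F$ be the usual augmentation of the filtration generated at time $t$ by $e|_t$, the $N$ noises up to $t$ and the $N$ uniform variables, with $e$ added at time $T$. By (i), this is an $N$-player game.

Let each player use $\pi^n$ with the input $e$, her own noise and her own uniform variable. Given $e$, the actions are i.i.d.\ with law $P^{\pi^n}(e)$. By the law of large numbers, we can let $n=n(N)\to\infty$ so slowly that $\E\dist(\mu^N,\mu)\to0$. By symmetry, each player's cost is $\E J(\mu^N;S,\mu^N)$, which tends to $J^*$.

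Suppose that these profiles are not $\eps_N$-Nash equilibria for any $\eps_N\to0$. Then there are $\delta>0$ and, along a subsequence, deviations $\tilde a^N$ of player $1$ with
\begin{equation}\label{contra}
\E\Psi(S,\tilde a^N,\tilde\mu^N)\le J^*-2\delta,\qquad\tilde\mu^N=\mu^N+\tfrac1N(\delta_{\tilde a^N}-\delta_{a^1}).
\end{equation}

\textbf{Step 2: reduction to bounded deviations.} This step is needed only if $m=\infty$. The variables $H_N=1+\|S\|^p+|\omega^1|^p+|\mu^N|_p^p$ are uniformly integrable. Put $Y_N=|\tilde z^N_T|^p$. Since $V(\tilde\mu^N)^p\le V(\mu^N)^p+Y_N/N$, \eqref{coercive} gives
\[
\Psi(S,\tilde a^N,\tilde\mu^N)\ge\tfrac c2Y_N-CH_N\qquad\text{for large }N .
\]
Hence $\E Y_N$ is bounded. By the same inequality and \eqref{growth}, replacing $\tilde z^N$ by $\tilde z^N\wedge y^{1/p}$ raises the cost by at most $C\,\E[y+H_N;Y_N>y]$. Choose $y=y_N\in[r,r^2]$ from \eqref{level}. The increase is then at most $C/\log r+C\,\E[H_N;Y_N>r]$. For a fixed large $r$, this is less than $\delta$ for all large $N$. So we may assume that the $\tilde z^N$ are uniformly bounded and that \eqref{contra} holds with $J^*-\delta$ on the right.

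\textbf{Step 3: contradiction.} Now $(\tilde a^N)$ is tight and $\E\dist(\tilde\mu^N,\mu)\to0$. By Lemma \ref{lem:cont} and uniform integrability,
\[
\E|\Psi(S,\tilde a^N,\tilde\mu^N)-\Psi(S,\tilde a^N,\mu)|\to0 .
\]
Let $P^N$ be the conditional law of $\tilde a^N$ given $e$. The noises remain Brownian motions and Poisson processes in the filtration $\sigma(e)\vee\mathcal F_t$, so $P^N\in\cR^m$ a.s. The past $\tilde a^N|_t$ is $\mathcal F_{t-}$-measurable. It is therefore a.s.\ a function of $e|_t$ and of variables independent of $e$. Thus $P^N$ is a response, and $\E\Psi(S,\tilde a^N,\mu)=\E J(P^N;e)\ge J^*$. This contradicts the bound $J^*-\delta$.
\end{proof}

\section{Conclusion}
For extended MFGs with singular controls, additive noise and constant impact, the deterministic conditions $\cA_4$ and $\cA_5$ can replace a finite fuel constraint or a penalty of higher order. They give both existence and the characterization of the open-loop $N$-player limit. Within the class $\cA_6$, the resulting range of impact parameters for the game of \cite{Fu} cannot be enlarged. We have not treated uniqueness, closed-loop equilibria, or state-dependent volatility and impact.

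\appendix
\section{Density of Simple Strategies}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:dense}]
Put $e=(S,\mu)$ and let $a$ have conditional law $P$ given $e$. Then $\omega$ is independent of $e$. Suppose that $a^n\to a$ in probability on some extension and that $|a^n|\le|a|$. Then the conditional laws $P^n$ of $a^n$ given $e$ satisfy $\E\dist(P^n,P)\to0$. We use this in Steps 1 and 3.

\textbf{Step 1: finitely many marks.} Replace $z$ by $z\wedge R$. Push the marks and $q$ forward by a Borel nearest-point map from $U$ onto a finite $\eps$-net. The result is a response, because the martingale property of $M^\varphi$ extends to bounded Borel $\varphi$. It converges to $P$ as $R\to\infty$ and $\eps\to0$. So we may assume that $z$ is bounded and that only a finite set $U_0\subset U$ is used.

\textbf{Step 2: uniform marks.} Let $q_t=\lim_nn\,q([t-1/n,t)\times\cdot)$ where this limit exists and is a probability on $U_0$, and let $q_t$ be a fixed probability otherwise. This is a predictable density of $q$. For a probability $\varrho$ on $U_0$, split $[0,1]$ into consecutive intervals $\Delta_u(\varrho)$ of lengths $\varrho(u)$. Put $\psi(\varrho,v)=u$ for $v\in\Delta_u(\varrho)$.

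Let $(v_j')$ and $(w_i')$ be independent uniform variables, independent of $(e,a)$. Let $\mathcal K_t$ be generated by $a|_t$ and the $v_j'$ with $\tau_j<t$. Let $(\mathcal H_t)$ be the usual augmentation of $\sigma(e)\vee\mathcal K_t$. Since $P\in\cR^m$ a.s., $L$ is an $(\mathcal H_t)$-martingale, and $\sum_j\delta_{(\tau_j,u_j,v_j')}$ has compensator $\lambda_t\,dt\,q_t(du)\,dv$. Let $v_j$ be the point of $\Delta_{u_j}(q_{\tau_j})$ at relative position $v_j'$. Then $u_j=\psi(q_{\tau_j},v_j)$ a.s., and $\hat\Pi=\sum_j\delta_{(\tau_j,v_j)}$ has compensator $\lambda_t\,dt\,dv$.

This compensator and the bracket of the continuous martingale $L$ are deterministic. By the characterization of processes with independent increments \cite[Theorems II.4.8 and II.4.15]{JS}, $\hat\Pi$ is a Poisson random measure. Moreover, for each $t$, the $\sigma$-field $\mathcal H_t$, the increments of $L$ after $t$, and the restriction of $\hat\Pi$ to $(t,T]$ are independent.

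\textbf{Step 3: decisions.} Let $\delta=T/I$ and $t_i=i\delta$. For $0<i<I$, put $\varrho_i=\delta^{-1}q([t_{i-1},t_i)\times\cdot)$. Let $w_i$ be the mark $v_j$ of the first point of $\hat\Pi$ in $(t_i,t_{i+1}]$, and let $w_i=w_i'$ if there is no such point. By Step 2, $w_i$ is uniform, and
\begin{equation}\label{indep}
\mathcal H_{t_i}\vee\sigma(w_1',\dots,w_{i-1}'),\qquad w_i,\qquad\text{the increments of }(L,\Pi)\text{ after }t_i
\end{equation}
are independent. Put $u^i=\psi(\varrho_i,w_i)$, and let $z^i$ be $z_{t_i-}$ rounded down to $\delta\mathbb Z^k$. Let $z^0=0$, let $z^I$ be $z_T$ rounded down, and fix $u^0,u^I\in U_0$.

We claim that $a(\omega,\mathsf d)\to a$ in probability as $\delta\to0$. The singular controls converge at $T$ and at all continuity points in $(0,T)$, hence in $\Lp$. Put $\varrho^\delta_t=\varrho_i$ on $(t_i,t_{i+1}]$, with $\varrho_0$ the point mass at $u^0$. Then $\varrho^\delta_t\to q_t$ for a.e.\ $t$. The probability of a jump in the first cell, or of two jumps in one cell, is at most $C\delta$. So the probability that some mark is changed is at most
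\[
C\delta+\E\int_0^T\!\!\int_0^11_{\{\psi(\varrho^\delta_t,v)\ne\psi(q_t,v)\}}\,dv\,\lambda_t\,dt\longrightarrow0 .
\]
For bounded continuous $\varphi$, the variables $\int_{t_i}^{t_{i+1}}\big(\varphi(t,u^i)-\int\varphi(t,\cdot)\,d\varrho_i\big)dt$ are martingale differences bounded by $C\delta$. Their sum tends to $0$ in $L^2$. Hence the new $q$-coordinate converges to $q$ in probability, and the claim follows.

\textbf{Step 4: continuous kernels.} Fix $\delta$ and $0<i<I$. The variable $Y_i=(\omega|_{t_i},\mathsf d_0,\dots,\mathsf d_i)$ is a.s.\ measurable with respect to $\mathcal K_{t_i}\vee\sigma(w_1',\dots,w_{i-1}',w_i)$. Since $P$ is a response, the conditional law of $a|_{t_i}$ given $e$ depends only on $e|_{t_i}$. By \eqref{indep}, the same is true of the conditional law of $Y_i$ given $e$ and the noise increments after $t_i$. Consequently, the conditional law of $(\mathsf d_0,\dots,\mathsf d_i)$ given $(e,\omega)$ depends only on $(e|_{t_i},\omega|_{t_i})$.

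It follows that the conditional law of $\mathsf d$ given $(e,\omega)$ is a product of kernels $\pi_i$ as in a simple strategy, except that they are only Borel. The conditional law of $a(\omega,\mathsf d)$ given $e$ is the corresponding $P^\pi(e)$. Each $\pi_i$ takes values in a finite-dimensional simplex. Approximate it in $L^1$ by continuous functions of the same variables, and project these onto the simplex. The resulting simple strategies $\pi'$ satisfy $\sum_{\mathsf d}|\pi'(\mathsf d\,|\,e,\omega)-\pi(\mathsf d\,|\,e,\omega)|\to0$ in probability. This sum is at most $2$, and $|a(\omega,\mathsf d)|\le|\omega|+C$. Dominated convergence gives $\E\dist(P^{\pi'}(e),P^\pi(e))\to0$.
\end{proof}

\end{document}
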